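# A Direct Approach to Uniform Boundedness for Satellite Inspection Under Visibility and Speed Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Ogri, Qureshi, Bell, Makumi, Volle, and Kamalapurkar, which states that a deputy spacecraft has uniformly bounded trajectories under their observer-based inspection controller. Two hypotheses of that theorem suffice: some feature is always in view, and the relative speed is bounded. The triangle inequality then gives an explicit bound that does not depend on the initial state, the gains, or the switching signal.

Because these hypotheses constrain the trajectory itself, two supplementary results are derived from the feedback law, assuming that its barrier term is bounded on the safe set. The first gives boundedness and safety under arbitrary feature switching, subject to an explicit smallness condition. The second recovers the containment and ultimate bounds asserted inside the original proof. It uses the gain, initialization, and trajectory conditions of that proof, with a lower comparison function that does not rely on the barrier.

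## I. Introduction

A deputy spacecraft that inspects a chief satellite with a monocular camera must navigate using estimated distances to features that enter and leave the field of view (FOV). Ogri et al. [1] address this problem with a switched distance observer, a finite-horizon Riccati feedback, and a barrier correction motivated by Agrawal and Panagou [2]. Their main result, [1, Theorem 3], is uniform boundedness of the closed-loop trajectories. Such a result needs hypotheses, since a barrier correction can produce unbounded trajectories even when the nominal linear system is stable [3, Proposition 8].

The proof in [1] uses a Lyapunov function that combines the Riccati form, the barrier, and the observer error. It relies on a positive definiteness lemma, Lipschitz estimates for the barrier and its multiplier, an ultimate boundedness theorem [4, Theorem 4.18], a dwell-time analysis, and a recursion over features. The closest earlier argument is in a previous version of that work [5, Theorem 2], which has a constant multiplier, no switching, and no assumed speed bound.

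This paper shows that none of these steps is needed for the stated theorem. The hypotheses of [1] keep the deputy within sensing range of a feature and bound its speed, and the state consists only of position and velocity. Theorem 1 turns this observation into a complete proof of [1, Theorem 3], with no added hypothesis.

The argument also shows that the stated conclusion does not depend on the controller. Section IV, which is not needed for Theorem 1, therefore examines what the feedback guarantees when its barrier term is bounded on the safe set. The method there is standard perturbation analysis [4, Chapter 9]. Related uses of it include input-to-state stability of a camera regulator [6], a bound on the deviation of a safe policy from a nominal one [7, Lemma 1], and the treatment of a safety correction as a bounded input [8, Proposition 2]. Shrinking the working ball by the estimation error is taken from [5], and time-varying error envelopes appear in [1] and [2].

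## II. Problem Formulation

The model is that of [1]. Norms are Euclidean or induced by the Euclidean norm. A trajectory is an absolutely continuous solution on an interval in $[0,t_f]$ starting at $0$, and all bounds hold throughout that interval. As in [1], existence and uniqueness of solutions are not addressed.

### A. Relative Dynamics and Camera Model

Let $p_{a/b}$ and $v_{a/b}$ denote the position and velocity of $a$ relative to $b$ in Hill's frame. The subscripts $b,g,h,k$ refer to the deputy, the goal, the chief, and a fixed key frame. The features on the chief are $h_1,\dots,h_N$, and $r_{a/b}=\|p_{a/b}\|$.

The goal is stationary and lies at a prescribed distance $r_{g/h}$ from the chief. For every feature $i$, the state is

$$
x=\begin{bmatrix}p_{g/b}\\ v_{g/b}\end{bmatrix}
=\begin{bmatrix}p_{g/h_i}-p_{b/h_i}\\ -v_{b/h}\end{bmatrix}\in\mathbb R^6. \tag{1}
$$

It obeys

$$
\dot x=Ax+Bu,\qquad B=\frac1m\begin{bmatrix}0\\ I_3\end{bmatrix}, \tag{2}
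$$

where $m$ is the mass of the deputy and $A$ is the Clohessy–Wiltshire matrix, whose first block row is $[\,0\;\;I_3\,]$.

The set $\mathcal S(t)$ of illuminated features in the FOV is defined in [1, Section III] by a cone condition and the range condition

$$
r_{\min}\le r_{b/h_i}(t)\le r_{\max}. \tag{3}
$$

**Assumption 1.** The set $\mathcal S(t)$ is nonempty at every time.

**Assumption 2.** There is a constant $v_{\max}$ such that $\|v_{b/h}(t)\|\le v_{\max}$ at every time.

**Remark 1.** Both assumptions are among the hypotheses of [1, Theorem 3], which include Assumptions 1–9 of that paper. Assumption 1 is part of [1, Assumption 2]. It also follows from [1, Assumption 8], which requires a set of features that intersects $\mathcal S(t)$. Assumption 2 is part of [1, Assumption 7].

### B. Observer Error Dynamics

The observer for feature $i$ estimates $\theta_i=(r_{b/h_i},r_{b/k},r_{k/h_i})$. Its error $\tilde\theta_i=\theta_i-\hat\theta_i$ is modeled in [1] by

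$$
\dot{\tilde\theta}_i=
\begin{cases}
-k_\theta\mathscr Y_i^\top\mathscr Y_i\tilde\theta_i, & \text{feature } i \text{ active},\\
0, & \text{otherwise},
\end{cases} \tag{4}
$$

where the regressor of an active feature satisfies $k_\theta\mathscr Y_i^\top\mathscr Y_i\succeq\beta I$ for a constant $\beta>0$.

The controller uses one feature at a time, with finitely many handovers. Let $\tilde\theta$ be the error of the feature in use, and let $Z=(x,\tilde\theta)$. The estimate $\hat x$ is obtained from (1) by replacing the length of $p_{b/h_i}$ with its estimate. The direction and the velocity are measured. Hence $e:=x-\hat x$ satisfies

$$
\|e\|\le\|\tilde\theta\|,\qquad B^\top e=0. \tag{5}
$$

### C. Barrier Function and Control Policy

The safe set $\mathcal X\subset\mathbb R^6$ is compact and contains the closed ball of radius $\chi>0$ about the origin. On $\mathcal X$, the constraint function $h$ is continuously differentiable, $\nabla h\ne0$, and $h_r(x,t):=h(x)-L_h\epsilon_re^{-\beta t}>0$. The barrier is

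$$
\Phi(x,t)=\big(b_r(x,t)-b_r(0,t)\big)^2,\qquad b_r=\gamma_\Phi/h_r, \tag{6}
$$

where $L_h,\epsilon_r,\gamma_\Phi$ are positive constants. The symbol $\nabla$ denotes the row gradient in the state.

Given penalties $\underline Q,R\succ0$, let $R_B=BR^{-1}B^\top$. The Riccati solution satisfies

$$
\dot P=-A^\top P-PA+PR_BP-\underline Q,\qquad
0\prec\underline p I\preceq P(t)\preceq\overline p I \tag{7}
$$

on $[0,t_f]$. The control policy is

$$
u=-R^{-1}B^\top\big(P\hat x+\tfrac12w\big),\qquad
w=\hat\lambda(\hat x,t)\nabla\Phi(\hat x,t)^\top, \tag{8}
$$

where $\hat\lambda$ is the scalar multiplier of the barrier constraint in [1]. Its formula is not needed below.

## III. Analysis of the Closed-Loop System

The conclusion of [1, Theorem 3] is that the trajectories of (2) under (8) are uniformly bounded. By Remark 1, that theorem is contained in the next result.

**Theorem 1.** *Let $D=r_{g/h}+\max_i r_{h_i/h}$. Under Assumptions 1 and 2, every trajectory of (2) under (8) satisfies*

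$$
\|x(t)\|\le\sqrt{(D+r_{\max})^2+v_{\max}^2}. \tag{9}
$$

*Moreover, if $E$ bounds the norms of the initial errors of the $N$ observers (4), then $\|\tilde\theta(t)\|\le E$, so $Z$ is bounded as well.*

*Proof.* Fix $t$ and choose $i\in\mathcal S(t)$. By (1), (3), and Assumption 2,

$$
\|p_{g/b}\|\le\|p_{g/h_i}\|+\|p_{b/h_i}\|\le D+r_{\max},
\qquad \|v_{g/b}\|\le v_{\max}.
$$

This proves (9). By (4), $\tilde\theta_i^\top\dot{\tilde\theta}_i\le0$ in both modes, so no observer error ever exceeds its initial norm. ∎

The constant in (9) does not depend on the initial state, the initial time, the horizon, the gains, or the switching signal. It is also the same for every goal direction, so it remains valid when the planner changes the goal.

**Remark 2.** Uniform boundedness does not hinge on including the range condition (3) in the meaning of "in view." Assumption 2 alone gives $\|p_{g/b}(t)\|\le\|p_{g/b}(0)\|+v_{\max}t_f$. Together with the speed bound, this bounds $x$ uniformly over $x(0)\in\mathcal X$ on the whole horizon of the policy.

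**Remark 3.** The model (4) neglects the change in the true distances while an estimate is frozen. Under Assumption 2, $\|\dot\theta_i\|\le\sqrt2\,v_{\max}$, so retaining this drift replaces $E$ by $E+\sqrt2\,v_{\max}t_f$. The bound (9) is unaffected.

## IV. Boundedness and Safety Through the Feedback Law

This section replaces Assumptions 1 and 2 with a bound on the barrier term.

**Assumption 3.** There are constants $\varpi,G>0$ such that $|\hat\lambda|\le\varpi$ and $\|\nabla\Phi\|\le G$ on $\mathcal X\times[0,t_f]$.

**Remark 4.** The sufficient conditions of [1, Theorem 3] are defined in terms of these constants. The multiplier bound is written there for $\lambda^*$, which is the same function as $\hat\lambda$ for the value function $x^\top Px$.

Throughout this section, let

$$
q=\lambda_{\min}(\underline Q),\qquad s=\lambda_{\max}(R_B),\qquad
k_1=s\overline p^{\,2},\qquad k_2=s\overline p\,\varpi G.
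$$

### A. Bounds Under Arbitrary Feature Switching

Both theorems of this section rest on one inequality for the Riccati form.

**Lemma 1.** *Under Assumption 3, at almost every time at which $\hat x\in\mathcal X$,*

$$
\frac{d}{dt}\,x^\top Px\le-q\|x\|^2+\big(k_1\|\tilde\theta\|+k_2\big)\|x\|. \tag{10}
$$

*Proof.* By (2) and (8), $\dot x=(A-R_BP)x+R_B(Pe-\tfrac12w)$. Using (7),

$$
\frac{d}{dt}\,x^\top Px=-x^\top\underline Qx-x^\top PR_BPx+x^\top PR_B(2Pe-w).
$$

The second term is nonpositive. Since $R_Be=0$ by (5), the vector $2Pe$ in the last term can be replaced by $(2P-\overline pI)e$, whose norm is at most $\overline p\|\tilde\theta\|$. The bounds $\|PR_B\|\le s\overline p$ and $\|w\|\le\varpi G$ now give (10). ∎

**Theorem 2.** *Let Assumption 3 hold, let $\|\tilde\theta\|\le E$ along a trajectory, and set*

$$
\eta=\max\Big\{\|x(0)\|,\frac{k_1E+k_2}{q}\Big\},\qquad
r_*=\eta\sqrt{\overline p/\underline p}.
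$$

*For any switching signal, $\|x\|\le r_*$ for as long as $\hat x$ remains in $\mathcal X$. If $r_*+E<\chi$, then both $x$ and $\hat x$ remain in $\mathcal X$ along the whole trajectory.*

*Proof.* The function $x^\top Px$ is absolutely continuous, including across handovers, and starts at or below $\overline p\eta^2$. Above that level $\|x\|>\eta$, so its derivative is negative by (10). Hence $x^\top Px\le\overline p\eta^2$, which gives $\|x\|\le r_*$.

Suppose $r_*+E<\chi$, and suppose $\|x\|+E$ first reaches $\chi$ at time $t_1$. By (5), $\hat x\in\mathcal X$ on $[0,t_1]$. The first part then gives $\|x(t_1)\|+E<\chi$, a contradiction. Thus $\|x\|$ and $\|\hat x\|$ stay below $\chi$. ∎

### B. Ultimate Bound Under the Original Gain Conditions

The proof of [1, Theorem 3] also asserts that $Z$ stays in the ball of radius $\chi$ and obeys an ultimate bound. Its constants satisfy

$$
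\ell_1\ge k_1,\qquad \ell_2\ge k_2,\qquad
\iota>\frac{3\ell_2^2}{4q}\ge\iota_0:=\frac{3k_2^2}{4q}. \tag{11}
$$

Indeed, $\ell_1$, $\ell_2$, and $\iota$ are defined there as $k_1$, $k_2$, and $3\ell_2^2/(4q)$ plus positive terms. Nothing else about them is used here.

That proof also introduces class $\mathcal K$ functions, denoted here by $\underline\zeta,\overline\zeta,\zeta$, such that on $\mathcal X\times\mathbb R^3\times[0,t_f]$,

$$
\underline\zeta(\|Z\|)\le x^\top Px+\Phi+\tfrac12\|\tilde\theta\|^2\le\overline\zeta(\|Z\|), \tag{12}
$$

$$
\zeta(\|Z\|)\le\tfrac q3\|x\|^2+\tfrac\beta3\|\tilde\theta\|^2+\varpi s\|\nabla\Phi\|^2. \tag{13}
$$

The last two terms of (13) are printed with minus signs in [1], which is impossible at $x=0$, $\tilde\theta\neq0$. Reading them with plus signs only weakens the hypothesis. With $\rho=\zeta^{-1}(\iota)$, the two sufficient conditions of [1] are

$$
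9\ell_1^2<4q\beta,\qquad \overline\zeta(\rho)\le\underline\zeta(\chi). \tag{14}
$$

The next lemma removes the barrier from (13).

**Lemma 2.** *Every sphere $\|x\|=r$ with $0<r\le\chi$ contains a point at which $\Phi$ and $\nabla\Phi$ vanish for all $t\in[0,t_f]$.*

*Proof.* Since $\nabla h\ne0$, the maximum and minimum of $h$ over the ball of radius $r$ are attained on its boundary. That sphere is connected, so $h(x)=h(0)$ at one of its points. The claim follows from (6). ∎

**Remark 5.** Lemma 2 shows that $\Phi$ is not positive definite. It also rules out two conditions in [1]. One is the co-Lipschitz inequality $|b_r(x,t)-b_r(0,t)|\ge L_b\|x\|$, with $L_b>0$, used in [1, Lemma 1]. The other is [1, Assumption 9], that $\nabla\Phi\,B\ne0$ on $\operatorname{Int}\mathcal X\setminus\{0\}$. No result of this paper assumes either condition, so none rests on this inconsistency.

Define

$$
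a=\min\{\tfrac12,\min_t\lambda_{\min}(P)\},\quad
b=\max\{\tfrac12,\max_t\lambda_{\max}(P)\},\quad
\kappa=\tfrac13\min\{q,\beta\}.
$$

**Theorem 3.** *Let Assumption 3 and (11)–(14) hold, with $\underline\zeta(r)\le ar^2$ on $[0,\chi]$. Consider a trajectory such that*

1. *$\overline\zeta(\|Z(0)\|)\le\underline\zeta(\chi)$;*
2. *$\hat x$ remains in $\mathcal X$;*
3. *the feature in use is always active, and no handover increases $\|\tilde\theta\|$.*

*Then $\|Z(t)\|\le\chi$, and hence $x(t)\in\mathcal X$, along the trajectory. Moreover, there is a $T\ge0$, independent of the trajectory, such that $\|Z(t)\|\le\underline\zeta^{-1}(\overline\zeta(\rho))$ at all times $t\ge T$ in its domain.*

*Proof.* By (4) and condition 3, $\|\tilde\theta(t)\|\le\varepsilon(t):=\|\tilde\theta(0)\|e^{-\beta t}$. Let $W=x^\top Px+\tfrac12\varepsilon^2$. This function has no jumps, and $a\|Z\|^2\le W$. By (11), (14), and Young's inequality,

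$$
k_1\varepsilon\|x\|\le\tfrac13\big(q\|x\|^2+\beta\varepsilon^2\big),\qquad
k_2\|x\|\le\tfrac q3\|x\|^2+\iota_0.
$$

Lemma 1 therefore gives $\dot W\le-\kappa(\|x\|^2+\varepsilon^2)+\iota_0\le-(\kappa/b)W+\iota_0$. Integrating,

$$
W(t)\le e^{-\kappa t/b}\,W(0)+\big(1-e^{-\kappa t/b}\big)\frac{b\iota_0}{\kappa}. \tag{15}
$$

It remains to compare the constants. By (12), (14), and condition 1, both $\rho$ and $\|Z(0)\|$ are at most $\chi$. Evaluate (13) at two points with $\|Z\|=\rho$: one with $x=0$, and one with $\tilde\theta=0$ and $x$ given by Lemma 2. This yields $\iota\le\kappa\rho^2$.

Since $\Phi\ge0$, maximizing the quadratic part of (12) over $t$ and $\|Z\|=\rho$ yields $b\rho^2\le\overline\zeta(\rho)$. Likewise, $W(0)\le\overline\zeta(\|Z(0)\|)$. Thus

$$
W(0)\le\underline\zeta(\chi),\qquad
\frac{b\iota_0}{\kappa}<\overline\zeta(\rho)\le\underline\zeta(\chi).
$$

Now (15) gives $a\|Z\|^2\le W\le\underline\zeta(\chi)\le a\chi^2$, which is the first claim. Choose $T\ge0$ with $e^{-\kappa T/b}\underline\zeta(\chi)\le\overline\zeta(\rho)-b\iota_0/\kappa$. For $t\ge T$, (15) gives $\underline\zeta(\|Z\|)\le W\le\overline\zeta(\rho)$, which is the second. ∎

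**Remark 6.** Conditions 1–3 are all used in the proof in [1]. The first is imposed when [4, Theorem 4.18] is applied. The second is needed to apply bounds on $\mathcal X$ at $\hat x$. The third supplies the term $-\beta\|\tilde\theta\|^2$ and the recursion over features.

The requirement $\underline\zeta(r)\le ar^2$ restricts a function that [1] leaves unspecified. It says that $\underline\zeta$ is a lower bound without help from $\Phi$, and it holds for the standard choice $\min\{\underline p,\frac12\}r^2$. As in [1], $T$ may exceed $t_f$.

## V. Conclusion

The uniform boundedness theorem of [1] follows from its visibility and speed hypotheses by the triangle inequality. The proof needs no Lyapunov function for the spacecraft, no gain condition, and no dwell time.

When the barrier term is bounded on the safe set, one Riccati inequality also gives safety under the smallness condition of Theorem 2, and the containment and ultimate bounds of [1] under the conditions of Theorem 3. Safety from every initial state in $\mathcal X$ is not part of the statement of [1, Theorem 3] and is not proved here. A natural next step is to find conditions under which the controller itself maintains feature visibility.
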